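# WHAT THE SECOND THEOREM OF WELFARE ECONOMICS REQUIRES OF FIRMS WHEN STOCKS ARE RETRADED

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study smooth multi-period economies with one good per node, in which stocks are retraded and may be sold short. The planner chooses production plans and initial transfers, and leaves stock prices to the market. At a constrained optimum without redundant stocks, the firms agree with one another on the value of marketed income streams, but they can agree with the market only if pecuniary externalities vanish. Our main result goes in the converse direction. Fix prices, allocations, holdings and marginal rates of substitution, with no redundant stock, and with two consumers whose rates differ between two nodes of the last trading date. Then every discount vector outside two hyperplanes is the one that firms must use at a global constrained optimum of some economy with these data. This economy has quasi-linear utilities and unrestricted consumption sets. Hence a decision criterion based on such first-order data supports the Second Theorem of Welfare Economics only if, at these data, it allows almost every discount vector. We also give a criterion, using second derivatives of utilities, that supports every constrained optimum without redundant stocks, for any finite horizon.

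**Key words:** *objective of the firm, incomplete markets, Drèze criterion, constrained optimality, inverse optimization, second theorem of welfare economics*

**Mathematics Subject Classification:** 90C26, 90C29, 91B15, 91B50

## 1 Introduction

Mathematically, this paper deals with a non-convex multi-objective program whose constraints are the equilibrium conditions of a market. We derive its necessary optimality conditions and then turn to the inverse problem: which shadow prices can occur at a global optimum, once the allocation and the marginal utilities are prescribed?

We have two aims: (1) to find a decision criterion for the firms under which the Second Theorem of Welfare Economics holds with any number of periods, and (2) to decide whether such a criterion can be built, as the classical ones are, from prices, holdings and shareholders' marginal valuations.

With two periods the answer goes back to Diamond [6] and Drèze [10]. Each firm should discount its output with the average of its shareholders' state prices. With more periods ownership changes over time, and different rules have been proposed by Grossman–Hart [16], Bonnisseau–Lachiri [1] and Drèze–Lachiri–Minelli [11]. (See Magill–Quinzii [17] for background.) Bonnisseau and Lachiri [2] tested the rule of [1] against the Second Theorem. They proved the theorem for two periods and gave a counterexample with three. Their planner sets stock prices freely, and in the counterexample these prices allow arbitrage. That obstacle lies on the consumers' side, so no criterion for the firms could remove it.

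We therefore let the market set the stock prices. The planner chooses only production plans and date-0 transfers, which is the *minimal* constrained efficiency of Dierker–Dierker–Grodal [9]. Consumers then optimize at every feasible allocation, and the Second Theorem becomes a question about the firms alone. Throughout, there is one good per node, preferences and costs are smooth, and short sales are allowed. The results concern allocations at which no stock is redundant.

For aim (1), Theorem 3.4 shows that the firms' valuations of the stocks differ from the market prices by one wedge $v$, common to all firms. This is a form of the production efficiency of Diamond–Mirrlees [7]. The wedge solves a linear system involving the second derivatives of the utilities, and it yields a criterion for which the Second Theorem holds (Theorem 4.2). It can be zero only if the pecuniary externality vanishes for every stock at every node. Otherwise, *no* firm maximizes its value at state prices consistent with the stock prices (Corollary 3.5). No genericity is involved in this statement.

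For aim (2) the answer is negative, and this is our main result. Suppose that two consumers have different marginal rates of substitution between two nodes of the last trading date. Take any discount vector outside two hyperplanes. It may lie outside the convex hull of the shareholders' state prices, and may even have negative entries. Theorem 4.5 constructs a quasi-linear economy with unrestricted consumption sets which has the given prices, allocation, holdings and marginal rates, and in which this vector supports production at a global constrained optimum. Thus, at such data, a criterion based on first-order information either contradicts the Second Theorem or allows almost everything (Corollary 4.7). The criterion may be set-valued and discontinuous. If the consumers' portfolios span the space of portfolios at each node, a local version holds with any prescribed strongly convex costs that satisfy the same conditions on marginal costs.

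That optimal production must take account of its effect on later prices is the insight of Stiglitz [18] and of Geanakoplos–Magill–Quinzii–Drèze [13]. The latter prove the generic inefficiency of stock market equilibria with several goods. (See also Dierker [8] on a multi-period Drèze rule.) Our criterion expresses this insight. What Theorem 3.4 adds is the common wedge, the sign property behind Corollary 3.5, and the fact that equilibrium prices need not be differentiable functions of the plans. Varying Hessians while keeping gradients fixed is the technique of Geanakoplos–Polemarchakis [14] and Citanna–Kajii–Villanacci [4].

The closest informational results known to us are those of Geanakoplos–Polemarchakis [15] and Carvajal–Polemarchakis [3]. They show that limited market observations may fail to reveal inefficiency, or to identify an improving reallocation of assets. Here all marginal rates are known, and we determine, up to closure, every discount vector of a firm that is compatible with global optimality. The conclusion is in the spirit of the Sonnenschein–Mantel–Debreu theorem [5].

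Section 2 contains two auxiliary constructions. Section 3 presents the model and the necessary conditions. Section 4 states the positive and the negative results, and ends with a three-period example. The longer proofs are gathered in Section 5.

## 2 Two Auxiliary Constructions

We write $|\cdot|$ for the Euclidean norm and $\top$ for transposition. The first lemma will produce multipliers node by node.

**Lemma 2.1.** *Let $\mathbf R$ be a $b\times J$ matrix and $A$ an $I\times J$ matrix, both of rank $J$. Let $B$ be $J\times I$ and $F$ be $b\times J$, with $BA=\mathbf R^\top F$. Then some $b\times I$ matrix $\Psi$ satisfies $\mathbf R^\top\Psi=B$ and $\Psi A=F$.*

*Proof.* With left inverses $\mathbf R^\sharp$ and $A^\sharp$, take $\Psi=FA^\sharp+(\mathbf R^\sharp)^\top(B-\mathbf R^\top FA^\sharp)$. $\square$

The second lemma will produce preferences. Fix an odd $C^\infty$ function $f:\mathbb R\to(-2,2)$ with $f'>0$, $f(t)=t$ on $[-1,1]$, and $\int|t|f'(t)\,dt<\infty$. Let $d,m\in\mathbb R^n$ satisfy $d\cdot m=-1$, let $P$ be the orthogonal projection on $m^\perp$, and let $\beta,\sigma\in(0,1]$. Put $\varphi(s)=\int_0^s\sigma f(t/\sigma)\,dt$ and, for $\zeta\in\mathbb R^n$,

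$$k(\zeta)=\sqrt{1+|P\zeta|^2}-1,\qquad s(\zeta)=-d\cdot\zeta+\beta k(\zeta),\qquad \tau(\zeta)=\varphi'(s(\zeta)),$$

$$E(\zeta)=\varphi(s(\zeta))+2\beta\sigma k(\zeta).$$

**Lemma 2.2.**

(a) *$E$ is $C^\infty$ and non-negative, $E(0)=0$, $\nabla E(0)=0$, and $D^2E$ is everywhere positive definite.*

(b) *$|\tau|<2\sigma$, and $\tau=s$ wherever $|\tau|\le\sigma$.*

(c) *$m\cdot\nabla E=\tau$ and $|\nabla E+\tau d|\le4\beta\sigma\min(1,|P\zeta|)$.*

(d) *$\zeta\cdot\nabla E-E$ is bounded above by a constant depending only on $f$.*

*Proof.* Assertion (b) follows from the choice of $f$. We have
$$\nabla E=-\tau d+\beta(\tau+2\sigma)\nabla k,\qquad m\cdot\nabla k=0,\qquad|\nabla k|\le\min(1,|P\zeta|),$$
which gives (c). Next,
$$D^2E=\varphi''(s)\nabla s\,\nabla s^\top+\beta(\tau+2\sigma)D^2k.$$
Both coefficients are positive, $D^2k$ is positive semi-definite with kernel $\mathbb Rm$, and $m\cdot\nabla s=1$. So $D^2E$ is positive definite, and the rest of (a) is clear. Finally,
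$$\zeta\cdot\nabla E-E=\sigma^2\int_0^{s/\sigma}tf'(t)\,dt+\beta(\tau+2\sigma)(\zeta\cdot\nabla k-k),$$
and $0\le\zeta\cdot\nabla k-k<1$. This proves (d). $\square$

## 3 Constrained Optimal Market Allocations

We use the event-tree model of [2]. The finite tree $\mathfrak D$ has root $\xi_0$ and dates $0,\dots,T$. We denote by $\mathfrak D_t$ the nodes of date $t$, by $\mathfrak D^+$ the non-initial nodes, and by $\mathfrak D_-=\mathfrak D\setminus\mathfrak D_T$ the non-terminal nodes. The *retrading nodes* form the set $\mathfrak D^*=\mathfrak D^+\cap\mathfrak D_-$. A node $\xi$ has predecessor $\xi^-$ and set of successors $\xi^+$. There is one good at each node. A vector $z\in\mathbb R^{\mathfrak D}$ is written $(z_0,z_+)$ with $z_+\in\mathbb R^{\mathfrak D^+}$.

Consumer $i=1,\dots,I$ has an endowment $e^i$, an open convex consumption set $X^i\subset\mathbb R^{\mathfrak D}$ and a quasi-concave $C^2$ utility $u^i$. Its gradient is strictly positive, and its Hessian is negative definite on the orthogonal complement of the gradient. Locally, the indifference surface of level $U^i$ is a graph $x_0=g^i(x_+,U^i)$. The *state prices* and the *curvature matrix* of the consumer are
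$$\pi^i=\nabla u^i/\partial_0u^i=(1,-\nabla_{x_+}g^i),\qquad S^i=-D^2_{x_+}g^i.$$
The matrix $S^i$ is negative definite.

Firm $j=1,\dots,J$ has the production set $Y^j=\{y\mid y_+\in O^j,\ y_0\le-c^j(y_+)\}$, where $c^j$ is a convex $C^1$ function on an open convex set $O^j$. Its *discount vector* at $y^j$ is
$$\rho^j=(1,\nabla c^j(y^j_+)).$$
If $y^j_0=-c^j(y^j_+)$, this is the only vector $p$ with $p_0=1$ for which $y^j$ maximizes $p\cdot y$ on $Y^j$. We write $y(\xi)$ and $\rho(\xi)$ for the vectors of $\mathbb R^J$ with entries $y^j(\xi)$ and $\rho^j(\xi)$.

Stocks are traded at each $\xi\in\mathfrak D_-$ at prices $q(\xi)\in\mathbb R^J$, and $q=0$ on $\mathfrak D_T$. Put $R(\eta)=q(\eta)+y(\eta)$ for $\eta\in\mathfrak D^+$. A trading strategy $\theta\in(\mathbb R^J)^{\mathfrak D_-}$ yields the income stream $M\theta$, where
$$(M\theta)(\xi_0)=-q(\xi_0)\cdot\theta(\xi_0),\qquad(M\theta)(\eta)=R(\eta)\cdot\theta(\eta^-)-q(\eta)\cdot\theta(\eta).$$
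The last term is absent at terminal nodes. We put $M_+\theta=(M\theta)_+$. The matrix $M$ is linear in $(q,y_+)$, and
$$(M^\top p)(\xi)=\sum_{\eta\in\xi^+}p(\eta)R(\eta)-p(\xi)q(\xi).$$
Thus $M^\top p=0$ says that the state prices $p$ are consistent with the stock prices. We denote by $\mathbf 1$ both the vector $(1,\dots,1)\in\mathbb R^J$ and the constant strategy equal to it. Note that $M_+\mathbf 1=\sum_jy^j_+$.

**Definition 3.1.** A *market allocation* is a list $(q,x,a,y)$, with $x^i\in X^i$, $a^i\in(\mathbb R^J)^{\mathfrak D_-}$ and $y^j\in Y^j$, such that

(a) $x^i_+-e^i_+=M_+a^i$ and $M^\top\pi^i=0$ for all $i$, where $\pi^i$ is evaluated at $x^i$;

(b) $\sum_ia^i=\mathbf 1$;

(c) $\sum_i(x^i_0-e^i_0)=\sum_jy^j_0$.

It is *non-redundant* if, for each $\xi\in\mathfrak D_-$, the vectors $R(\eta)$, $\eta\in\xi^+$, span $\mathbb R^J$.

The consumers' first-order conditions are sufficient. So market allocations are the pre-equilibria of [2, Definition 4.1], with short sales, after balanced transfers at date 0. Non-redundancy makes $M_+$ injective, by backward induction. It always holds for a single firm with positive outputs.

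**Definition 3.2.** A market allocation is *constrained optimal* if no market allocation, redundant or not, gives every consumer a strictly higher utility. It is *locally* constrained optimal if this is true among the market allocations in some neighborhood of it.

**Remark 3.3.** Market allocations are constrained feasible in the sense of [2], with short sales. So the necessary conditions below also apply to any non-redundant equilibrium that is optimal for the more powerful planner of [2].

Two expressions from [1, 2] will be needed. They are the *Drèze prices* $\bar\pi^j$ and the *pecuniary externalities* $\varepsilon(\xi)\in\mathbb R^J$:
$$\bar\pi^j_0=1,\quad\bar\pi^j(\eta)=\sum_i\pi^i(\eta)a^i_j(\eta^-),\qquad\varepsilon(\xi)=\sum_i\pi^i(\xi)\big(a^i(\xi^-)-a^i(\xi)\big)\quad(\xi\in\mathfrak D^*).$$
The number $\varepsilon_j(\xi)$ is the sellers' gain minus the buyers' loss, in units of the date-0 good, from a marginal rise in $q_j(\xi)$.

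**Theorem 3.4.** *Let $(q,x,a,y)$ be non-redundant and locally constrained optimal. Then $y^j_0=-c^j(y^j_+)$ for all $j$, and there is $v\in(\mathbb R^J)^{\mathfrak D_-}$ such that*
$$M^\top\rho^j=v\quad\text{for all }j.\tag{3.1}$$
*Moreover, with*
$$\mu^i=(M_+^\top S^iM_+)^{-1}v,\qquad\psi^i=\pi^i+(0,S^iM_+\mu^i),\tag{3.2}$$
*one has*
$$\rho(\eta)=\sum_i\big[\psi^i(\eta)a^i(\eta^-)+\pi^i(\eta)\mu^i(\eta^-)\big]\qquad(\eta\in\mathfrak D^+),\tag{3.3}$$
$$\rho(\xi)=\sum_i\big[\psi^i(\xi)a^i(\xi)+\pi^i(\xi)\mu^i(\xi)\big]\qquad(\xi\in\mathfrak D_-).\tag{3.4}$$

The proof is in Section 5.1. By (3.1), all firms give the same value to each marketed stream. The wedge $v$ is the counterpart of the short-term values of [2, Theorem 3.4].

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, suppose that for one firm $j$ the vector $M^\top\rho^j$ vanishes at every retrading node. Then $v=0$, $\varepsilon=0$, and every firm discounts with its Drèze prices.*

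*Proof.* At the root, (3.4) reads $\sum_i\mu^i(\xi_0)=0$. Since $v$ vanishes at the other nodes, $\sum_iv\cdot\mu^i=0$. By (3.2), each term is negative unless $v=0$. Hence $v=0$, $\mu^i=0$ and $\psi^i=\pi^i$. Now (3.3) gives the Drèze prices, and subtracting (3.4) from (3.3) gives $\varepsilon=0$. $\square$

For $T=1$ there is no retrading node, and we recover Drèze's rule. For $T\ge2$ the corollary applies to any average of the $\pi^i$ with weights independent of the node, in particular to the Grossman–Hart rule.

The corollary has a concrete meaning. The project $M_+\theta$ is worth $q(\xi_0)\cdot\theta(\xi_0)$ to the market and to every consumer. Its marginal cost to any firm is $q(\xi_0)\cdot\theta(\xi_0)+v\cdot\theta$. Take $\theta=-v$. If $\varepsilon\ne0$, every firm must then forgo a spanned project with positive net present value, although price-taking shareholders would approve it unanimously (Ekern–Wilson [12]).

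## 4 Decision Criteria and the Second Theorem of Welfare Economics

We begin with the positive result. Eliminating $\rho$ from (3.3) and (3.4) gives
$$\sum_i\mu^i(\xi_0)=0,\qquad\sum_i\Big[\psi^i(\xi)\big(a^i(\xi^-)-a^i(\xi)\big)+\pi^i(\xi)\big(\mu^i(\xi^-)-\mu^i(\xi)\big)\Big]=0\quad(\xi\in\mathfrak D^*).\tag{4.1}$$
Through (3.2), this is a square linear system in $v$. The cost functions do not enter it.

**Definition 4.1.** A non-redundant market allocation is a *corrected Drèze equilibrium with transfers* if (4.1) has a solution $v$ such that each $y^j$ maximizes profit on $Y^j$, at the prices equal to $1$ at the root and to the $j$-th entry of the right-hand side of (3.3) elsewhere.

**Theorem 4.2.** *For any finite horizon, every non-redundant constrained optimal allocation is a corrected Drèze equilibrium with transfers.*

*Proof.* Take $v$ from Theorem 3.4 and use the convexity of the costs. $\square$

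**Remark 4.3.** Put $\Pi=\sum_i\pi^i$. If all the $S^i$ are equal, the $\mu^i$ have a common value $\mu$, and (4.1) becomes
$$\mu(\xi_0)=0,\qquad\mu(\xi)=\mu(\xi^-)+\varepsilon(\xi)/\Pi(\xi)\quad(\xi\in\mathfrak D^*).\tag{4.2}$$
This has a unique solution. The determinant of (4.1) is therefore a non-zero rational function of $(S^i)$, and the criterion is single-valued for almost all curvature matrices.

We now ask whether the curvature matrices can be dispensed with.

**Definition 4.4.** *First-order data* are a list $\mathcal F=(q,x,a,y,e,\pi)$ that satisfies the equations of Definition 3.1 and the non-redundancy condition, with $\pi^i\gg0$ and $\pi^i_0=1$. An economy *generates* $\mathcal F$ if its endowments are $e$ and $(q,x,a,y)$ is a market allocation with state prices $\pi$.

(a) The data are *dispersed* if there are nodes $\xi',\xi''\in\mathfrak D_{T-1}$ such that the vectors $(\pi^i(\xi'))_i$ and $(\pi^i(\xi''))_i$ of $\mathbb R^I$ are not proportional.

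(b) *Holdings span* if, for each $\xi\in\mathfrak D_-$, the portfolios $a^i(\xi)$ span $\mathbb R^J$.

(c) A profile $\rho=(\rho^j)$ of vectors of $\{1\}\times\mathbb R^{\mathfrak D^+}$ is *coherent* if $M^\top\rho^j$ does not depend on $j$. The common value $v$ is its *wedge*.

Dispersion requires $T\ge2$. When no vector $q(\xi)$, $\xi\in\mathfrak D_-$, is zero, it just means that two consumers have different state prices at some retrading node. Indeed, a relation $\pi^i=\lambda^i\pi^1$ on $\mathfrak D_{T-1}$ propagates to all earlier nodes through $M^\top\pi^i=0$, and the root forces $\lambda^i=1$. Holdings always span if $J=1$.

**Theorem 4.5.** *Let $\mathcal F$ be dispersed, with nodes $\xi',\xi''$. Let $\rho$ be a coherent profile whose wedge satisfies*
$$\mathbf 1\cdot v(\xi')\ne0,\qquad\mathbf 1\cdot v(\xi'')\ne0.\tag{4.3}$$

(a) *Suppose that all the $\rho^j$ are equal, or that holdings span. Then there is an economy generating $\mathcal F$ in which $(q,x,a,y)$ is constrained optimal and the discount vectors are the $\rho^j$. In this economy $X^i=\mathbb R^{\mathfrak D}$, each utility is the sum of $x_0$ and a strictly concave $C^\infty$ function of $x_+$, and the costs are strictly convex quadratic functions on $\mathbb R^{\mathfrak D^+}$.*

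(b) *Suppose that holdings span. Let $c^j$ be any convex $C^2$ costs which have, at $y^j_+$, value $-y^j_0$, gradient $\rho^j_+$ and a positive definite Hessian. Then there is an economy with these costs that generates $\mathcal F$ and in which $(q,x,a,y)$ is locally constrained optimal.*

The proof is in Sections 5.3 and 5.4.

**Definition 4.6.** A *first-order criterion* assigns to all first-order data $\mathcal F$ and each firm $j$ a set $\mathcal C^j(\mathcal F)\subset\{1\}\times\mathbb R^{\mathfrak D^+}$. It *supports the Second Theorem* if, in every economy and at every non-redundant constrained optimum, each $y^j$ maximizes profit on $Y^j$ for some vector of $\mathcal C^j(\mathcal F)$, where $\mathcal F$ denotes the data of that optimum.

**Corollary 4.7.** *Let $\mathcal F$ be dispersed.*

(a) *If a first-order criterion supports the Second Theorem, each $\mathcal C^j(\mathcal F)$ contains all of $\{1\}\times\mathbb R^{\mathfrak D^+}$ outside two affine hyperplanes. If $\mathcal C^j(\mathcal F)$ is closed, it excludes nothing.*

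(b) *Suppose that holdings span. Consider the discount profiles of all economies that generate $\mathcal F$ and in which $(q,x,a,y)$ is constrained optimal. The closure of this set is exactly the affine space of coherent profiles.*

*Proof.* By non-redundancy, each $\xi\in\mathfrak D_-$ has a successor $\eta$ with $\mathbf 1\cdot R(\eta)\neq0$. So $p\mapsto\mathbf 1\cdot(M^\top p)(\xi)$ is a non-constant affine function of $p_+$. For (a), apply Theorem 4.5(a) to the profiles $(p,\dots,p)$. For (b), coherence is necessary by (3.1). Adding the same vector to all the $\rho^j_+$ preserves coherence, so (4.3) holds on a dense set of coherent profiles. $\square$

In particular, the criteria of [1, 16] do not support the Second Theorem. Nor does any rule that asks a firm to use, node by node, some convex combination of the consumers' state prices.

**Remark 4.8.** We make the scope of these results precise.

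(i) The economies of Theorem 4.5(a) have no lower bound on consumption and no free disposal of future output. We do not claim global optimality under such additional assumptions. Local optimality depends only on the utilities and costs near the allocation, so it survives any change made elsewhere.

(ii) Suppose that short sales are forbidden. Near an allocation with strictly positive holdings, the market allocations are unchanged. At such an allocation Theorems 3.4 and 4.2 and Corollary 3.5 remain true, and Theorem 4.5 holds with local optimality.

(iii) Suppose that the planner may also assign the date-0 portfolios, so that $M^\top\pi^i=0$ is imposed only on $\mathfrak D^*$. Theorem 4.5(a) remains true if each $O^j$ is reduced to a small ball around $y^j_+$. This is checked at the end of Section 5.3.

The preferences of Theorem 4.5 need not be separable across nodes. Single-valued criteria already fail on a much smaller class.

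**Proposition 4.9.** *Let $\mathcal F$ be first-order data, let $\mu$ be given by (4.2), and let $S$ be symmetric negative definite. There is an economy generating $\mathcal F$, with quadratic costs and quasi-linear quadratic utilities of common curvature $S$, in which $(q,x,a,y)$ is constrained optimal and*
$$\rho^j(\eta)=\bar\pi^j(\eta)+\Pi(\eta)\mu_j(\eta^-)+(SM_+\mu)(\eta).\tag{4.4}$$
*If $\varepsilon\ne0$, the additively separable economies with $S=-\lambda\,\mathrm{Id}$, $\lambda>0$, require pairwise different discount vectors.*

We conclude with an example on the tree used in [2]. Node $0$ has successors $1$ and $2$, which are followed by $3$ and $4$ respectively. There are two consumers and one firm, with $y_+=(1,1,1,1)$. Take
$$\pi^1=(1,\tfrac32,\tfrac12,\tfrac32,\tfrac12),\quad\pi^2=(1,\tfrac12,\tfrac32,\tfrac12,\tfrac32),\quad q=(4,1,1),\quad a^1=(\tfrac12,\tfrac14,\tfrac34),\quad a^2=\mathbf 1-a^1,$$
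and any $x$, $e$, $y_0$ that satisfy Definition 3.1. These data are dispersed, and $\varepsilon(1)=\varepsilon(2)=\frac14$. No risk remains after date 1, and the market and both shareholders agree that the interest rate from date 1 to date 2 is zero.

Here $v(1)=\rho(3)-\rho(1)$ and $v(2)=\rho(4)-\rho(2)$. By Corollary 3.5, a discount vector that uses this agreed interest rate at both nodes is optimal in *no* economy with these data. By Theorem 4.5, *every* discount vector that departs from it at both nodes is optimal in some economy with these data. For $S=-\lambda\,\mathrm{Id}$, formula (4.4) gives
$$\rho=(1,\,1+\tfrac\lambda8,\,1+\tfrac\lambda8,\,1-\tfrac\lambda8,\,1-\tfrac\lambda8),$$
whereas the Drèze prices are $(1,1,1,\frac34,\frac34)$.

The explanation is that sellers value the good at date 1 more than buyers do, so the planner wants higher stock prices. Production is the instrument that moves these prices. Its effect on them depends on how fast marginal rates change, and first-order data do not record this.

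## 5 Proofs

### 5.1 Proof of Theorem 3.4

STEP 1: *A reduced problem.* Let $z=(q,a,y_+)$ and the utility levels $U$ vary near their values $\bar z$, $\bar U$ at the optimum. Set $x^i_+=e^i_++M_+a^i$ and $x^i_0=g^i(x^i_+,U^i)$. Define the $C^1$ maps
$$H(z,U)=\Big((M^\top\pi^i)_i,\ \sum_ia^i-\mathbf 1\Big),\qquad\Gamma(z,U)=\sum_ix^i_0+\sum_jc^j(y^j_+)-\sum_ie^i_0.$$
A point with $H=0$ and $\Gamma\le0$ gives a market allocation with utilities $U$, the firms disposing of the surplus $-\Gamma$. The point $(\bar z,\bar U)$ is of this kind.

STEP 2: *Stationarity.* Suppose that, for some $\alpha\in\mathbb R$, $(\mu^i)$ and $w$, the function
$$-\alpha\Gamma+\sum_i\pi^i\cdot M\mu^i-w\cdot\sum_ia^i$$
has zero derivative in $z$ at $(\bar z,\bar U)$. Put $\psi^i=\alpha\pi^i+(0,S^iM_+\mu^i)$. The derivative in the direction $\delta z$ is
$$\sum_i(M_+^\top\psi^i_+-w)\cdot\delta a^i+\sum_i\big(\psi^i_+\cdot\delta M_+a^i+\pi^i\cdot\delta M\mu^i\big)-\alpha\sum_j\rho^j_+\cdot\delta y^j.$$
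Denote by $\ell^-(\eta)$ and $\ell^+(\xi)$ the right-hand sides of (3.3) and (3.4). The middle sum equals
$$\sum_{\eta\in\mathfrak D^+}\delta R(\eta)\cdot\ell^-(\eta)-\sum_{\xi\in\mathfrak D^*}\delta q(\xi)\cdot\ell^+(\xi)-\delta q(\xi_0)\cdot\sum_i\mu^i(\xi_0).\tag{5.1}$$
Take $\delta a$, $\delta R$, $\delta q$ as independent variables, with $\delta y=\delta R-\delta q$. We obtain
$$M_+^\top\psi^i_+=w,\qquad\ell^-=\alpha\rho\ \text{ on }\mathfrak D^+,\qquad\ell^+=\alpha\rho\ \text{ on }\mathfrak D^*,\qquad\sum_i\mu^i(\xi_0)=0.$$
Since $\psi^i_0=\alpha$, the last equation says that $\ell^+=\alpha\rho$ at the root too. For the same reason,
$$v:=M^\top\psi^i=M_+^\top S^iM_+\mu^i$$
does not depend on $i$. Using $\ell^-$ at the successors of $\xi$ and $\ell^+$ at $\xi$, we find
$$\alpha(M^\top\rho^j)(\xi)=\sum_ia^i_j(\xi)(M^\top\psi^i)(\xi)+\sum_i\mu^i_j(\xi)(M^\top\pi^i)(\xi)=v(\xi).$$

STEP 3: *Constraint qualification.* If $\alpha=0$, Step 2 gives $v=0$. Since $M_+^\top S^iM_+$ is negative definite, $\mu^i=0$, and then $w=0$. Hence $D_zH$ is onto at $(\bar z,\bar U)$, and therefore at nearby points.

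STEP 4: *Conclusion.* Suppose that $z$ is close to $\bar z$, with $H(z,\bar U)=0$ and $\Gamma(z,\bar U)<0$. By Step 3 and the implicit function theorem, we can raise every $U^i$ slightly while keeping $H=0$ and $\Gamma<0$. This contradicts local optimality. So $\Gamma(\bar z,\bar U)=0$, which means that $y^j_0=-c^j(y^j_+)$ for all $j$. Moreover, $\bar z$ is a local minimizer of $\Gamma(\cdot,\bar U)$ subject to $H(\cdot,\bar U)=0$. Lagrange's theorem gives the situation of Step 2 with $\alpha=1$, and (3.1)–(3.4) follow. $\square$

### 5.2 An exact identity

Fix first-order data $\mathcal F$ and a profile $\rho$. We call $(\psi^i,\mu^i)_i$ a *system of multipliers* if $\psi^i_0=1$, $M^\top\psi^i$ does not depend on $i$, and (3.3) and (3.4) hold. We do not require (3.2). Put
$$d^i=\psi^i_+-\pi^i_+,\qquad m^i=M_+\mu^i.$$
Let $(q',x',a',y')$ be any market allocation of an economy generating $\mathcal F$. From now on $\delta$ denotes finite differences: $\delta M=M'-M$, $\delta a=a'-a$, $\delta q=q'-q$ and $\delta y=y'_+-y_+$. We also write
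$$\zeta^i=x'^i_+-x^i_+,\qquad\Delta^i=\pi'^i-\pi^i.$$
Then $\Delta^i_0=0$, and Definition 3.1(a) gives
$$\zeta^i=M'_+\delta a^i+\delta M_+a^i,\qquad\delta M^\top\pi^i+M'^\top\Delta^i=0.\tag{5.2}$$

**Lemma 5.1.** *For any system of multipliers,*
$$\sum_i\pi^i_+\cdot\zeta^i-\sum_j\rho^j_+\cdot\delta y^j=\sum_i\big(m^i\cdot\Delta^i_+-d^i\cdot\zeta^i\big)+\mathcal R,$$
*where $\mathcal R=\sum_i\big(\Delta^i\cdot\delta M\mu^i+\psi^i_+\cdot\delta M_+\delta a^i\big)$.*

*Proof.* Since $M_+^\top\psi^i_+$ is independent of $i$ and $\sum_i\delta a^i=0$, the first equation of (5.2) gives
$$\sum_i\psi^i_+\cdot\zeta^i=\sum_i\psi^i_+\cdot\delta M_+a^i+\sum_i\psi^i_+\cdot\delta M_+\delta a^i.$$
As $M$ is linear in $(q,y_+)$, formula (5.1) is exact for finite differences. With (3.3) and (3.4) it yields
$$\sum_i\psi^i_+\cdot\delta M_+a^i=\sum_j\rho^j_+\cdot\delta y^j-\sum_i\pi^i\cdot\delta M\mu^i.$$
The second equation of (5.2) gives $-\pi^i\cdot\delta M\mu^i=m^i\cdot\Delta^i_++\Delta^i\cdot\delta M\mu^i$. Combine these three equalities and subtract $\sum_id^i\cdot\zeta^i$. $\square$

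All the economies constructed below have $c^j(y^j_+)=-y^j_0$, $\nabla c^j(y^j_+)=\rho^j_+$, and utilities
$$u^i(x')=x'_0+\pi^i_+\cdot(x'_+-x^i_+)-E^i(x'_+-x^i_+),\tag{5.3}$$
where $E^i$ is convex, $E^i(0)=0$ and $\nabla E^i(0)=0$. Such an economy generates $\mathcal F$. Let $W$ and $W'$ be the sums of the utilities at the two allocations. Definition 3.1(c), Lemma 5.1 and $E^i\ge0$ give
$$W'-W\le\sum_i\big(m^i\cdot\Delta^i_+-d^i\cdot\zeta^i\big)+\mathcal R-\sum_j\big[c^j(y'^j_+)-c^j(y^j_+)-\rho^j_+\cdot\delta y^j\big].\tag{5.4}$$
To prove optimality, it suffices to show that $W'\le W$.

### 5.3 Proof of Theorem 4.5(a)

The proof has six steps:

1. Construct a system of multipliers.
2. Normalize it so that $d^i\cdot m^i=-1$.
3. Define the economy.
4. Show that an improvement has production plans close to $y$.
5. Bound the change in the state prices.
6. Conclude from (5.4).

STEP 1. We find multipliers with $M^\top\psi^i=v$ and $\mu^i(\xi_0)=0$. If the $\rho^j$ are equal, take $\psi^i=\rho^1$ and $\mu^i=0$.

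If holdings span, put $\mu^i=0$ for $i\ge2$ and proceed from the root, where $\psi^i_0=1$. Suppose that the $\psi^i(\xi)$ are known at $\xi\in\mathfrak D_-$. Define $\mu^1(\xi)$ by (3.4), which gives $0$ at the root. Apply Lemma 2.1 to the following matrices:

- $\mathbf R$ has rows $R(\eta)$, $\eta\in\xi^+$;
- $A$ has rows $a^i(\xi)$;
- $B$ has columns $v(\xi)+\psi^i(\xi)q(\xi)$;
- $F$ has rows $\rho(\eta)-\pi^1(\eta)\mu^1(\xi)$.

The $j$-th column of $BA$ is $v(\xi)+q(\xi)\sum_i\psi^i(\xi)a^i_j(\xi)$. By coherence and $M^\top\pi^1=0$, that of $\mathbf R^\top F$ is $v(\xi)+q(\xi)\big(\rho^j(\xi)-\pi^1(\xi)\mu^1_j(\xi)\big)$. These agree by (3.4). The resulting matrix $\Psi=(\psi^i(\eta))$ gives $(M^\top\psi^i)(\xi)=v(\xi)$, and it gives (3.3) on $\xi^+$.

STEP 2. Let $\xi\in\{\xi',\xi''\}$, and let $t\in\mathbb R^I$ satisfy $\sum_ht^h\pi^h(\xi)=0$. For every $i$, add $t^i\mathbf 1$ to $\mu^i(\xi)$, and subtract $\sum_ht^h\pi^h(\eta)$ from $\psi^i(\eta)$ for each $\eta\in\xi^+$. These successors are terminal. Equations (3.3) and (3.4) are preserved. So is $M^\top\psi^i$, because
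$$\sum_ht^h\sum_{\eta\in\xi^+}\pi^h(\eta)R(\eta)=q(\xi)\sum_ht^h\pi^h(\xi)=0.$$
The vector $(v\cdot\mu^i)_i$ changes by $(\mathbf 1\cdot v(\xi))\,t$. By dispersion, the admissible $t$ at $\xi'$ and at $\xi''$ form two different hyperplanes, whose sum is $\mathbb R^I$. By (4.3) we can therefore obtain $v\cdot\mu^i=-1$ for all $i$. Since $M_+^\top d^i=v$, this means that $d^i\cdot m^i=-1$.

STEP 3. Let $E^i$ be the function of Lemma 2.2 for $(d^i,m^i,\beta,\sigma)$, with projection $P^i$. Define $u^i$ on $\mathbb R^{\mathfrak D}$ by (5.3), and put
$$c^j(y'_+)=-y^j_0+\rho^j_+\cdot(y'_+-y^j_+)+K|y'_+-y^j_+|^2.\tag{5.5}$$
We shall choose $\beta$, then $\sigma$, then $K$. The constants $C$, $C_1$, $C_2$ and those implicit in $O(\cdot)$ depend only on $\mathcal F$, $\rho$, $f$ and the multipliers. By Lemma 2.2(b,c), $\nabla E^i=O(\sigma)$ everywhere. So for small $\sigma$ all marginal utilities are positive, and the economy satisfies the assumptions of Section 3.

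Consider a market allocation with $W'\ge W$. Write $k^i,s^i,\tau^i$ for the values of $k,s,\tau$ at $\zeta^i$, and let $\tau=(\tau^i)_i$. Note that $\Delta^i_+=-\nabla E^i(\zeta^i)$.

STEP 4. By Lemma 2.2(d),
$$\pi^i_+\cdot\zeta^i-E^i(\zeta^i)\le\pi'^i_+\cdot\zeta^i+C.$$
From $M'^\top\pi'^i=0$ we get
$$\sum_i\pi'^i_+\cdot M'_+a'^i=q'(\xi_0)\cdot\mathbf 1=\pi'^1_+\cdot\sum_jy'^j_+.$$
The $\pi'^i$ are bounded and $\zeta^i=M'_+a'^i-M_+a^i$. Hence
$$0\le W'-W\le C(1+|\delta y|)-K|\delta y|^2.$$
For $K$ large enough in terms of $\beta$ and $\sigma$, it follows that
$$|\delta y|\le\beta\sigma.\tag{5.6}$$

STEP 5. Put
$$r=\max_i|P^i\zeta^i|,\qquad\bar r=\min(1,r),\qquad\omega=\beta\sigma\bar r+|\delta y|\le2\beta\sigma.$$
By Lemma 2.2(c), $\Delta^i_+=\tau^id^i+O(\omega)$. The equation $M'^\top\pi'^1=0$ gives $q'$ by backward recursion, as a smooth function of $(\pi'^1,y'_+)$ near $(\pi^1,y_+)$. So $\delta M=O(|\tau|+\omega)$. Both $\Delta^i$ and $\delta M$ are $O(\sigma)$. Since $M_+^\top d^i=v$, the second equation of (5.2) becomes
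$$\delta M^\top\pi^i+\tau^iv=O(\sigma|\tau|+\omega).$$
At $\xi\in\{\xi',\xi''\}$ the successors are terminal, so $(\delta M^\top\pi^i)(\xi)=-\pi^i(\xi)\delta q(\xi)+O(|\delta y|)$. Taking the inner product with $\mathbf 1$, we get
$$(\mathbf 1\cdot v(\xi))\,\tau^i=(\mathbf 1\cdot\delta q(\xi))\,\pi^i(\xi)+O(\sigma|\tau|+\omega).$$
By (4.3), $\tau$ lies within $O(\sigma|\tau|+\omega)$ of each of the two lines spanned by $(\pi^i(\xi'))_i$ and $(\pi^i(\xi''))_i$. These lines are different, so the sum of the distances to them is a norm on $\mathbb R^I$. For $\sigma$ below a threshold independent of $\beta$ and $K$, we conclude that
$$|\tau|\le C_1\omega.$$
Fix $\beta\in(0,1]$ with $2C_1\beta\le1$. Then $|\tau|\le\sigma$, and Lemma 2.2(b) gives $\tau^i=s^i$ for all $i$.

STEP 6. By Lemma 2.2(c) and Step 5,
$$m^i\cdot\Delta^i_+-d^i\cdot\zeta^i=-\tau^i+s^i-\beta k^i=-\beta k^i.$$
Also $\sum_ik^i\ge\sqrt{1+r^2}-1\ge r\bar r/3$.

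We next bound $\mathcal R$. By Step 5, $\Delta^i$ and $\delta M$ are $O(\omega)$. The linear map $\zeta\mapsto(P^i\zeta,d^i\cdot\zeta)$ is injective, and $|d^i\cdot\zeta^i|\le|\tau^i|+r$. Hence $\zeta^i=O(r+\omega)$. The matrix $M'_+$ is within $O(\sigma)$ of the injective matrix $M_+$, so (5.2) gives $\delta a^i=O(r+\omega)$. Therefore
$$|\mathcal R|\le C_2\,\omega(\omega+r).$$
We have $|\delta y|\,r\le\beta\sigma r\bar r+|\delta y|^2/(\beta\sigma)$. This follows from the arithmetic–geometric mean inequality if $r\le1$, and from (5.6) if $r>1$. Consequently
$$\omega(\omega+r)\le4\beta\sigma r\bar r+3|\delta y|^2/(\beta\sigma).$$
Choose $\sigma$ so small that, in addition, $4C_2\sigma\le1/6$. Then choose $K$ as in Step 4 and with $K\ge6C_2/(\beta\sigma)$. Inequality (5.4) yields
$$0\le W'-W\le-\frac\beta6\,r\bar r-\frac K2|\delta y|^2.$$
Thus $W'=W$. So the given allocation maximizes the sum of the utilities over all market allocations, and it is constrained optimal. $\square$

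For Remark 4.8(iii), choose the $O^j$ so small that (5.6) is automatic, and omit Step 4. The price $q'(\xi_0)$ then plays no role, and we set it equal to $q(\xi_0)$. Since $\mu^i(\xi_0)=0$, Lemma 5.1 and Steps 5 and 6 use $M'^\top\pi'^i=0$ only on $\mathfrak D^*$.

### 5.4 Proof of Theorem 4.5(b)

Take the multipliers of Steps 1 and 2 above. For consumer $i$, write $t=-d^i\cdot\zeta$ and let $N^i(\zeta)=|P^i\zeta|^2+t^2$. This quadratic form is positive definite. For $\Lambda>0$ put
$$E^i(\zeta)=\tfrac12N^i(\zeta)+\Lambda\big(t|P^i\zeta|^2+t^3/3\big).$$
On a small enough ball $X^i$ around $x^i$, the utility (5.3) satisfies our assumptions. Since $m^i\cdot\nabla E^i=t+\Lambda N^i$, we have
$$m^i\cdot\Delta^i_+-d^i\cdot\zeta^i=-\Lambda N^i(\zeta^i).$$
For $\delta z=(\delta q,\delta a,\delta y)$, put $L^i\delta z=M_+\delta a^i+\delta M_+a^i$. Then (5.4) reads
$$W'-W\le Q(\delta z)-\Lambda\sum_iN^i(L^i\delta z)+o(|\delta z|^2),\tag{5.7}$$
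where the quadratic form $Q$ does not depend on $\Lambda$. As market allocations tend to the given one, every limit point of $\delta z/|\delta z|$ lies in the subspace $\mathcal T$ defined by
$$\sum_i\delta a^i=0,\qquad\delta M^\top\pi^i=\tfrac12M_+^\top\nabla N^i(L^i\delta z)\quad\text{for all }i.$$
This subspace does not depend on $\Lambda$ either.

We claim that $Q$ is negative definite on $\mathcal T_0=\{\delta z\in\mathcal T\mid L^i\delta z=0\text{ for all }i\}$. On $\mathcal T_0$ we have $\delta M^\top\pi^i=0$ and
$$Q(\delta z)=\sum_i\psi^i_+\cdot\delta M_+\delta a^i-\tfrac12\sum_j\delta y^j\cdot D^2c^j(y^j_+)\,\delta y^j.$$
We show by backward induction that there are $J\times J$ matrices $G(\xi)$, $\xi\in\mathfrak D_-$, with
$$\delta R(\eta)=G(\xi)^\top R(\eta)\quad(\eta\in\xi^+),\qquad\delta q(\xi)=G(\xi)^\top q(\xi),\qquad\delta a^i(\xi)=-G(\xi)a^i(\xi).$$
Suppose that this holds at the non-terminal successors $\eta$ of $\xi$. Then $q(\eta)\cdot\delta a^i(\eta)+\delta q(\eta)\cdot a^i(\eta)=0$ at these nodes. With the matrices $\mathbf R$ and $A$ of Step 1, the rows $\eta\in\xi^+$ of $L^i\delta z=0$ become
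$$\mathbf R\,\delta A^\top+\delta\mathbf R\,A^\top=0.$$
Since $A^\top$ has a right inverse, $\delta\mathbf R=\mathbf RG(\xi)$ for some $G(\xi)$. The injectivity of $\mathbf R$ gives the formula for $\delta a^i(\xi)$, and $\delta M^\top\pi^1=0$ gives the one for $\delta q(\xi)$. This completes the induction.

It follows that $\delta M=MG$, with $G$ block diagonal. Hence
$$\sum_i\psi^i_+\cdot\delta M_+\delta a^i=(M_+^\top\psi^1_+)\cdot G\sum_i\delta a^i=0.$$
Moreover, if $\delta y=0$, then $\delta M^\top\pi^1=0$ gives $\delta q=0$, and $L^i\delta z=0$ gives $\delta a=0$. The claim follows.

By compactness of the unit sphere of $\mathcal T$, the quadratic form in (5.7) is negative definite on $\mathcal T$ for $\Lambda$ large. Then $W'\le W$ for all nearby market allocations. $\square$

### 5.5 Proof of Proposition 4.9

Take $\mu^i=\mu$ and $\psi^i=\pi^i+(0,SM_+\mu)$. Then (3.3) is (4.4), and (3.4) follows from (4.2). So this is a system of multipliers. Use the costs (5.5), and the utilities (5.3) with $E^i(\zeta)=-\frac12\zeta\cdot S\zeta$, on the open convex sets where marginal utilities are positive. Since $\Delta^i_+=S\zeta^i$ and $d^i=Sm^i$, the first sum in (5.4) is zero.

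At any market allocation, $\sum_i\Delta^i_+=S\sum_j\delta y^j$. For $|\delta y|$ below some $r_0>0$ independent of $K$, the equation $M'^\top\sum_i\pi'^i=0$ therefore gives $\delta M=O(|\delta y|)$. By (5.2),
$$M_+'^\top SM'_+\delta a^i=-\delta M^\top\pi^i-M_+'^\top S\,\delta M_+a^i.$$
So $\delta a^i$ and $\Delta^i$ are $O(|\delta y|)$, and $\mathcal R=O(|\delta y|^2)$. For $K$ large, (5.4) gives $W'\le W$.

For $|\delta y|\ge r_0$, we use that the functions $\pi^i_+\cdot\zeta-E^i(\zeta)$ are bounded above. This gives $W'-W\le C(1+|\delta y|)-K|\delta y|^2$, which is negative for $K$ large.

Finally, $\varepsilon\ne0$ implies $\mu\neq0$, hence $M_+\mu\ne0$. This proves the last assertion. $\square$
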